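# SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES: MINIMIZING THE SUM OF TWO COSTS WITHOUT THE EFFICIENCY FRONTIER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider $n$ jobs with controllable processing times that are available at time zero on a single machine. Compression costs are linear, and completion costs are non-decreasing piecewise linear functions with $L$ pieces in total. The objective is a weighted sum of the maximum completion cost and the total compression cost. An optimum can be read off the efficiency frontier, which the algorithm of Shakhlevich, Shioura and Strusevich finds in $O(n^3L)$ time. We find an optimum in $O(n^{3/2}L\log^4 n)$ time without constructing the frontier. We also give a matching reduction from clique detection: under the combinatorial $k$-clique conjecture, no combinatorial algorithm improves our bound by a polynomial factor. In particular, for maximum weighted tardiness plus compression cost, the best exponent of $n$ for such algorithms is $5/2$ under the conjecture, even if there are only six distinct weights.

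*Keywords:* Single machine scheduling; Controllable processing times; Parametric search; Conditional lower bound

## 1. Introduction

When processing times can be shortened at a price, a schedule incurs one cost for completing the jobs and another for compressing them. If both are measured in money, as in make-or-buy planning, it is natural to minimize their sum. See [14] for a survey of the area.

We use the model of Shakhlevich, Shioura and Strusevich [15]. The jobs of $N=\{1,\dots,n\}$ are available at time zero and are processed on one machine without preemption. Job $j$ receives a processing time $p_j=\overline p_j-h_j\in[\underline p_j,\overline p_j]$, where $\underline p_j\ge0$. If it completes at time $C_j$, it incurs the costs $f_j(C_j)$ and $\alpha_jh_j$, where $\alpha_j\ge0$. Put $P=\sum_j\overline p_j$. Each $f_j$ is non-decreasing, left-continuous and piecewise linear on $[0,P]$, and is given by a sorted list of its $m_j$ pieces. Let $L=\sum_jm_j$, and
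$$F=\max_{j\in N}f_j(C_j),\qquad K=\sum_{j\in N}\alpha_jh_j .$$
We study problem $1|p_j=\overline p_j-h_j|F+K$. Any other positively weighted sum of $F$ and $K$ reduces to it by scaling the costs. Running times count arithmetic operations and comparisons.

Below we review the known results. Vickson [17] treats the sum objective when $F$ is the maximum tardiness, in which case one job sequence serves for all values of $F$. Van Wassenhove and Baker [16] study the efficiency frontier for totally ordered cost functions. For general piecewise linear costs, Hoogeveen and Woeginger [8] find the frontier in $O(n^4L^2)$ time, and [15] improves this to $O(n^3L)$. Scanning the frontier minimizes $F+K$, and we know of no faster published method.

It is also shown in [15] that the frontier is unnecessary when one criterion is bounded and the other is minimized. If the numbers $m_j$ are bounded by a constant, these two problems take $O(n\log n)$ and $O(n^2)$ time. This suggests the question of the present paper: can the sum also be minimized without the frontier, and is it as easy as the two constrained problems? The difficulty is that the frontier is not convex. One test shows on which side of a trial value the optimum of a constrained problem lies, whereas the sum may have many local minima.

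We answer the first part positively, with an $O(n^{3/2}L\log^4n)$-time algorithm (Theorem 1). For the second part we prove that detecting a $k$-clique in a graph with $q$ vertices, for any fixed $k\ge5$, reduces to an instance with $n^{3/2}L=\Theta(q^k)$ (Theorem 2).

The reduction is unconditional. It yields a lower bound under the *combinatorial $k$-clique conjecture*, which asserts that no combinatorial algorithm detects a $k$-clique in $O(q^{k-\varepsilon})$ time for fixed $k\ge3$ and $\varepsilon>0$; see [1]. As usual, "combinatorial" is an informal term that excludes algebraic techniques such as fast matrix multiplication. Our algorithm and our reduction are both of this kind. Algebraic techniques do detect cliques faster [13] and have recently refuted other hardness hypotheses [3], and we claim no lower bound against them.

Our starting point is the closed-form solution for fixed deadlines from [15]. The algorithm combines it with monotone matrix searching [2], parametric search [12], and the device of cutting an arrangement along levels of small total complexity (cf. [11]). The use of cliques to explain a fractional exponent goes back to Chan [5].

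The paper is organized as follows. Section 2 reformulates the problem as the minimization of a function of one variable. Section 3 presents the algorithm, and Section 4 the reduction. Section 5 contains concluding remarks.

## 2. Weighted Sum Problem: Parametric Formulation

Number the jobs so that $\alpha_1\ge\dots\ge\alpha_n$. Put $\alpha_{n+1}=0$, $\delta_i=\alpha_i-\alpha_{i+1}$ and $[i]=\{1,\dots,i\}$. For a vector $p$ and a set $S$, write $p(S)=\sum_{j\in S}p_j$. Let $p^i$ be the vector with $p^i_j=\overline p_j$ for $j\le i$ and $p^i_j=\underline p_j$ for $j>i$.

**Lemma 1 (cf. [15]).** *Suppose that the deadlines $d_1,\dots,d_n$ can be met when all jobs are fully compressed. Let $C^i_j$ be the completion time of job $j$ in an earliest due date (EDD) sequence with processing times $p^i$, and let*
$$T_i=\max\{0,\max_{j\in N}(C_j^i-d_j)\}.$$
*The least compression cost of meeting the deadlines is $\sum_{i=1}^n\delta_iT_i$. It is attained by $h_i=T_i-T_{i-1}$.*

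**Proof.** Let $N_\ell$ consist of the first $\ell$ jobs of the sequence, let $d_{(\ell)}$ be the deadline of the $\ell$-th job, and put $d_{(0)}=0$. By [15, Theorem 2 and Corollary 1], some optimal vector $p$ satisfies
$$p([i])=\min_{0\le\ell\le n}\{d_{(\ell)}+\overline p([i]\setminus N_\ell)-\underline p(N_\ell\setminus[i])\}$$
for all $i$. Subtracting this from $\overline p([i])$ gives $h([i])=\max_\ell\{p^i(N_\ell)-d_{(\ell)}\}=T_i$. Finally, $\sum_j\alpha_jh_j=\sum_i\delta_ih([i])$. □

Let $y_{\min}$ be the least possible value of $F$. It is attained with all jobs fully compressed, and Lawler's algorithm [10] finds it in $O(n^2+L)$ time. Put $y_{\max}=\max_jf_j(P)$. For $y\ge y_{\min}$, the condition $F\le y$ amounts to the deadlines
$$d_j(y)=\max\{t\in[0,P]:f_j(t)\le y\}.$$
Each $d_j(y)$ is non-decreasing, right-continuous and piecewise linear with $O(m_j)$ pieces. Let $K^*(y)$ be the least compression cost for these deadlines. The function $K^*$ is non-increasing, $K^*(y_{\max})=0$, and our task is to
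$$\text{minimize}\quad y+K^*(y)=y+\sum_{i=1}^n\delta_iT_i(y),\qquad y_{\min}\le y\le y_{\max}.\tag{1}$$

Let $\pi(y)$ be the EDD sequence for these deadlines, with ties broken by the right derivative of $d_j$ and then by the job number. As $y$ grows, an *event* is either the passage of one function $d_j$ to its next piece or an interchange of two adjacent jobs. Several events may occur at the same $y$.

**Lemma 2.** *The evolution of $\pi(y)$ and of the deadlines is described by a list of $O(nL)$ events, which can be found in $O(nL\log n)$ time.*

**Proof.** The range of $y$ splits into $O(m_j+m_{j'})$ intervals on which both $d_j$ and $d_{j'}$ are linear. Hence the order of $j$ and $j'$ changes $O(m_j+m_{j'})$ times, and the sum over all pairs is $O(nL)$.

Sweep over $y$ as in [4]. A priority queue of size $O(n)$ holds the next break-point of each $d_j$ and, for each adjacent pair, the first moment at which their current pieces are out of order. At equal values of $y$, process the break-points first. Every interchange then corresponds to one change of order of a pair, and every event takes $O(\log n)$ time. □

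The events divide $[y_{\min},y_{\max})$ into $O(nL)$ half-open intervals, which we call *stripes*, following [15]. Within a stripe the sequence is fixed and all deadlines are linear. Thus each $T_i$ is a maximum of linear functions, and the objective in (1) is convex there.

## 3. Weighted Sum Problem: Solution via Block Decomposition

In this section we minimize (1) over a stripe without looking at every job. To do so, we split the sequence into about $\sqrt n$ blocks whose contents change rarely.

Put $b=\lceil\sqrt n\,\rceil$, and let $X=O(nL)$ be the number of events. For some residue $\rho$, at most $X/b$ interchanges involve positions $\ell,\ell+1$ with $\ell\equiv\rho\pmod b$. Cut the sequence after every such position. This gives *blocks* $1,\dots,r$ of at most $b$ consecutive positions each, where $r\le b+1$.

An interchange across a cut is a *boundary event* of the two adjacent blocks. Every other event is *internal* to one block. For each block, divide the event list into *phases*, starting a new phase at each boundary event of the block and after every $b$ of its internal events. There are at most $r+3X/b=O(\sqrt nL)$ phases in all. Every stripe lies in exactly one phase of each block.

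For a block $\beta$, define
$$g_\beta(i,y)=\max\{C^i_j-d_j(y): j\text{ is in block }\beta\text{ of }\pi(y)\},$$
and put $g_0(i,y)=0$. Then $T_i(y)=\max_{0\le\beta\le r}g_\beta(i,y)$. By the *piece at $y$* of a function we mean the linear function that agrees with it immediately to the right of $y$.

**Lemma 3.** *A phase of block $\beta$ can be preprocessed in $O(n\log^2n)$ time so that, for any $y$ in that phase, the following hold.*

*(a) The piece at $y$ of any $g_\beta(i,\cdot)$ can be found in $O(\log n)$ time.*

*(b) For any interval $I\subseteq[n]$, the piece at $y$ of $\sum_{i\in I}\delta_ig_\beta(i,\cdot)$ can be found in $O(\log^2n)$ time.*

*The preprocessing also gives a sorted list of $O(n\log n)$ points that contains all break-points of these functions in the phase.*

**Proof.** Throughout the phase, the set $J$ of jobs in the block and the set $J^-$ of jobs before it are fixed. Hence
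$$g_\beta(i,y)=p^i(J^-)+\phi_{s(i)}(y),\qquad s(i)=|J\cap[i]|,$$
where $\phi_s(y)$ is the maximum lateness of the block processed from time zero, with its $s$ lowest-numbered jobs uncompressed and the others fully compressed. The values $p^i(J^-)$ and $s(i)$, and the prefix sums of $\delta_i$ and $\delta_ip^i(J^-)$, are computed in $O(n)$ time.

An internal event changes the linear expression for the lateness of at most two jobs. Therefore $\phi_s$ is the upper envelope of at most $3b$ line segments. The upper envelope of $\nu$ segments has $O(\nu\log\nu)$ pieces and can be found in $O(\nu\log\nu)$ time [6, 7]. All the envelopes $\phi_s$ are thus obtained in $O(n\log n)$ time, and (a) follows by binary search.

Build a balanced binary tree whose leaf $s$ stores $\phi_s$ multiplied by $\sum_{i:s(i)=s}\delta_i$. Each inner node stores the sum of the functions of its children, obtained by merging their lists of break-points and retaining all of them. One level takes $O(n\log n)$ time, and the root holds the required sorted list. Since $s(i)$ is monotone, the sum in (b) consists of a constant given by the prefix sums, multiples of at most two envelopes, and the functions at $O(\log n)$ nodes. □

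Let $\beta(i,y)$ be the largest $\beta\in\{0,\dots,r\}$ that maximizes $g_\beta(i,y)$.

**Lemma 4.** *For fixed $y$, the index $\beta(i,y)$ is non-decreasing in $i$.*

**Proof.** Let $\beta<\beta'$. Passing from $i-1$ to $i$ lengthens job $i$ by some $\Delta\ge0$. If that job precedes block $\beta'$, then $g_{\beta'}$ grows by $\Delta$ and $g_\beta$ grows by at most $\Delta$. Otherwise $g_\beta$ is unchanged and $g_{\beta'}$ does not decrease. Thus $g_{\beta'}-g_\beta$ is non-decreasing in $i$, which implies the claim. □

**Lemma 5.** *Once the current phases are preprocessed, the piece of $K^*$ at any point $z$ of the current stripe can be found in $O(\sqrt n\log^2n)$ time.*

**Proof.** We find the indices $\beta(i,y)$ for $y$ immediately to the right of $z$. Pieces are compared by their value at $z$ and then by their slope.

A recursive call receives an interval $I\subseteq[n]$ and a range $[\beta',\beta'']$ known to contain $\beta(i,y)$ for all $i\in I$. The call is trivial if $I$ is empty or $\beta'=\beta''$. Otherwise it scans the range to find $\beta=\beta(i,y)$ for the middle element $i$ of $I$. By Lemma 4, it may then recurse on the lower part of $I$ with $[\beta',\beta]$ and on the upper part with $[\beta,\beta'']$.

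The ranges of the non-trivial calls at one depth share only end-points, so these calls inspect at most $2r$ pieces. The depth is $O(\log n)$, and Lemma 3(a) gives a total time of $O(r\log^2n)$.

The result is a partition of $[n]$ into at most $r+1$ intervals on which $\beta(i,y)$ is constant. Applying Lemma 3(b) to each of them and adding the answers gives the piece of $K^*$. □

**Lemma 6.** *Once the current phases are preprocessed, the minimum of $y+K^*(y)$ over the current stripe, extended by continuity to its right end-point, can be found in $O(\sqrt n\log^4n)$ time.*

**Proof.** We maintain an open interval whose closure contains a minimizer, starting with the interior of the stripe. To *test* a point $z$ of the interval, compute the right derivative of $y+K^*(y)$ at $z$ by Lemma 5. By convexity, we may keep the part to the left of $z$ if the derivative is non-negative, and the part to the right otherwise.

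In the first stage, we exclude from the interval all points of the $r$ sorted lists of Lemma 3, by the method of [9]. In each list find the median of the points still in the interval, and weight it by the number of those points. Test the weighted median of these medians. At least a quarter of the remaining points are excluded, so $O(\log n)$ tests suffice. After this stage, every $g_\beta(i,\cdot)$ is linear on the interval.

In the second stage, we run the recursion of Lemma 5 one depth at a time, for all $y$ in the interval at once. Each non-trivial call asks for the last maximizer among some linear functions of $y$. Compute their upper envelope. The calls at one depth produce $O(r)$ break-points in total, and a binary search with $O(\log n)$ tests excludes all of them. On the remaining interval every call has an answer independent of $y$, so we can pass to the next depth.

After $O(\log^2n)$ tests, each $\beta(i,y)$ is constant on the interval, and therefore $K^*$ is linear there. One more application of Lemma 5 gives this linear function, and the minimum is at an end-point. Apart from the tests, the two stages take $O(r\log^2n)$ time. □

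The overall procedure is as follows.

**Algorithm WeightedSum**

**Step 1.** Find $y_{\min}$, $y_{\max}$ and the list of events. Determine the blocks and their phases.

**Step 2.** For each stripe, in increasing order, do the following:

- **(a)** Preprocess, by Lemma 3, those current phases that have not yet been preprocessed.
- **(b)** Record the minimizer and the minimum value given by Lemma 6.

**Step 3.** Also record the point $y_{\max}$ with the value $y_{\max}$. Let $y^*$ be a point with the least recorded value. Output the schedule of Lemma 1 for the deadlines $d_j(y^*)$.

The least recorded value is a lower bound on (1). Since $K^*$ is non-increasing, $y^*+K^*(y^*)$ does not exceed that value, even if $y^*$ is the right end-point of a stripe at which $K^*$ jumps. Hence the output is optimal.

Step 1 takes $O(nL\log n)$ time, and Step 3 takes $O(nL)$ time. Step 2(a) handles $O(\sqrt nL)$ phases in $O(n\log^2n)$ time each. Step 2(b) handles $O(nL)$ stripes in $O(\sqrt n\log^4n)$ time each. We have proved the following statement.

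**Theorem 1.** *Problem $1|p_j=\overline p_j-h_j|F+K$ is solvable in $O(n^{3/2}L\log^4n)$ time.*

## 4. Reduction from Clique Detection

In the instances of this section all $\underline p_j$ are zero, and we call $\overline p_j$ the *length* of job $j$. For a non-empty job set $S$ with due dates $\tau_j$, the maximum lateness of its uncompressed EDD schedule is
$$\Lambda(S)=\max_{\emptyset\ne S'\subseteq S}\{\overline p(S')-\max_{j\in S'}\tau_j\}.\tag{2}$$
If every due date moves by at most $\varepsilon$, then so does $\Lambda(S)$. When the due dates are the non-negative deadlines of Lemma 1, we have $T_i=\max\{0,\Lambda([i])\}$. The compression cost is therefore a weighted sum over a chain of job sets, and we can prescribe both the chain and the weights.

The plan is to let the four base-$q$ digits of an integer $y$ select four vertices, and to let the sum over the chain count their common neighbours.

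### 4.1. A Vector Selection Problem

Write $z^+=\max\{0,z\}$. An instance of Problem $VS$ consists of vectors $a^1(v),a^2(v),a^4(v)\in\mathbb Z^D$ for $0\le v<q$, and $a^3(v)\in\mathbb Z^D$ for $0\le v<Eq$, where $q\ge2$. The goal is to minimize
$$Z(v_1,v_2,v_3,v_4)=\sum_{x=1}^D\big(a^1_x(v_1)+a^2_x(v_2)+a^3_x(v_3)+a^4_x(v_4)\big)^+ .$$
The instance is *balanced* if the coordinates of each vector $a^1(v)$, $a^2(v)$ and $a^3(v)$ sum to zero.

**Lemma 7.** *Fix $k\ge5$. From a graph with $q$ vertices one can construct, in $O(q^{k-3})$ time, a balanced instance of Problem $VS$ with $E=q^{k-5}$, $D=13q+1$ and entries of absolute value $O(q^2)$, such that $\min Z<q$ if and only if the graph has a $k$-clique.*

**Proof.** Let $v_1,v_2,v_4$ range over the vertices and $v_3$ over the $(k-4)$-tuples of vertices. For a vertex $x$ and $l\in\{1,2,4\}$, put $\eta^l_x=1$ if $x$ is adjacent to $v_l$. Put $\eta_x^3=1$ if $v_3$ consists of pairwise adjacent vertices and $x$ is adjacent to all of them. Otherwise these bits are zero. Consider
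$$\sum_x\Big[(1-\eta_x^1)+\eta_x^1(1-\eta_x^2)+\eta_x^1\eta_x^2(1-\eta_x^3)+\eta_x^1\eta_x^2\eta_x^3(1-\eta_x^4)\Big]
+q\sum_x\sum_{l\in\{1,2,4\}}\sum_{l'\ne l}\mathbf 1[v_l=x](1-\eta_x^{l'}).$$
The first sum equals $q-\sum_x\eta_x^1\eta_x^2\eta_x^3\eta_x^4$. The second is zero if the selected vertices form a $(k-1)$-clique, and is at least $q$ otherwise. So the total is less than $q$ exactly when they form a $(k-1)$-clique with a common neighbour.

Each of the $13q$ terms is a positive multiple of a product of $s\le4$ bits, each depending on a single index $v_l$. Such a product equals $(\text{the sum of the bits}-s+1)^+$, so it occupies one coordinate of Problem $VS$. One further coordinate balances $a^1,a^2,a^3$. In that coordinate we make $a^4$ so negative that it contributes nothing to $Z$. □

### 4.2. Encoding by Moving Due Dates

Fix a balanced instance whose entries have absolute value at most an integer $U\ge1$. Fix also $e\in\{0,\dots,E-1\}$, which selects the vectors $a^3(eq),\dots,a^3(eq+q-1)$. Put
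$$c=4U+1,\qquad W=cq^2,\qquad G=2cq^4,\qquad R=4q^2,\qquad \omega_x=Rq^2x .$$

We define jobs whose due dates are linear in a parameter $u$. Each job has a *location*. There are *light jobs* of three kinds, with the following locations and lengths, where $1\le x\le D$ and $a^1_x(-1)=0$.

| Light job | Location | Length |
|---|---|---|
| global runner $t$, $\ 1-q^2\le t\le D$ | $R(tq^2+u+\frac12)$ | $W$ |
| local runner $(x,t)$, $\ 0\le t<q$ | $\omega_x+q^2+tq-(u+\frac12)/q^2$ | $Wq-a^1_x(t)+a^1_x(t-1)$ |
| filler $(x,i)$, $\ 0\le i\le q-2$ | $\omega_x+2q^2$ | $c+a^4_x(i)-a^4_x(i+1)$ |

Let $\Pi_x$ be the total length of the local runners and fillers with first index less than $x$. The remaining jobs are *posts*. They have fixed locations, and each has an *advance*. Here $1\le x\le D$ and $0\le v<q$.

| Post | Location | Advance |
|---|---|---|
| $A_{x,v}$ | $\omega_x+q^2-v$ | $Wv-a^2_x(v)+Gx-\Pi_x-W(q^2+q+x-1)$ |
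| $B_{x,v}$ | $\omega_x+Rq(v+1)$ | $c(u-qv)+a^3_x(eq+v)+a^4_x(0)+Gx-\Pi_{x+1}-W(q^2+x)$ |

Let $\ell^*$ be the total length of the light jobs, and let $o^*$ be the largest absolute value of an advance over all $e$ and $0\le u\le q^4-1$. Put $\Gamma=2q^2(1+\ell^*+2o^*)$ and $\xi_0=-Rq^4$.

The length of a post is $\Gamma$ times its distance from the preceding post, or from $\xi_0$ for the first post. A job at location $\xi$ has due date $\Gamma(\xi-\xi_0)$, reduced by its advance if it is a post. There are $4Dq+q^2$ jobs, and their lengths are positive and independent of $e$.

For $1\le x\le D$ and $0\le i<q$, let $S_{x,i}$ consist of:

- all global runners;
- all posts and local runners with first index at most $x$;
- all fillers with first index less than $x$, and the fillers $(x,i')$ with $i'\ge i$.

These sets form a chain $S_{1,q-1}\subset\dots\subset S_{1,0}\subset S_{2,q-1}\subset\dots\subset S_{D,0}$. Finally, define
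$$\chi(v)=\sum_{x=1}^D\sum_{i=0}^{v-1}\big(c(v-i)+a^4_x(i)\big),\qquad 0\le v<q .$$

**Lemma 8.** *Let $u=v_1q^3+v_2q^2+v_3q+v_4$ with integers $0\le v_l<q$. Then all due dates are positive, $\Lambda(S_{x,i})\ge2q^4$ for all $x$ and $i$, and*
$$\sum_{x,i}\Lambda(S_{x,i})=\tfrac12qGD(D+1)+\chi(v_4)+Z(v_1,v_2,eq+v_3,v_4).$$

**Proof.** All locations exceed $\xi_0+1$, and the posts occupy distinct integers. A local runner is at distance at least $1/(2q^2)$ from every integer. Global runners and fillers are at odd multiples of $2q^2$, where there are no posts.

By the choice of $\Gamma$, the due dates are therefore positive, and the EDD order agrees with the order of locations. Moreover, the posts of $S_{x,i}$ form an initial segment of all posts. It follows that in $S_{x,i}$ every light job has negative lateness, and the lateness of a post is its advance plus the total length of the light jobs of $S_{x,i}$ to its left.

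Put $\mu=v_1q+v_2$. Global runner $t$ is located at $\omega_{t+\mu}+R(v_3q+v_4+\frac12)$. Hence exactly $q^2+x-1-\mu$ global runners lie to the left of $\omega_x$. The next one lies to the right of all posts $A_{x,v}$, and it precedes $B_{x,v}$ exactly when $v\ge v_3$. The others lie to the right of $\omega_{x+1}$.

The local runners $(x,t)$ lie between $\omega_x$ and $\omega_x+2q^2$. Runner $(x,t)$ precedes $A_{x,v}$ exactly when $tq+v\le\mu$. The runners $(x,0),\dots,(x,v_1)$ have total length $Wq(v_1+1)-a^1_x(v_1)$.

The lateness of $A_{x,v}$ in $S_{x,i}$ is thus
$$Gx+W(v-v_2)-a^1_x(v_1)-a^2_x(v)-\ell\cdot\mathbf 1[v>v_2],$$
where $\ell\ge Wq-2U$ is the length of runner $(x,v_1)$. Replacing $v_2$ by a smaller $v$ changes this value by at most $2U-W<0$. Replacing it by a larger $v$ changes it by at most $W(q-1)+2U-\ell\le4U-W<0$. The maximum is therefore at $v=v_2$.

The fillers $(x,i')$ missing from $S_{x,i}$ have total length $ci+a^4_x(0)-a^4_x(i)$. So the lateness of $B_{x,v}$ is
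$$Gx+c(u-qv-i)-W\mu-W\cdot\mathbf 1[v<v_3]+a^3_x(eq+v)+a^4_x(i).$$
Replacing $v_3$ by any other $v$ changes this value by at most $2U-cq<0$. The maximum is therefore at $v=v_3$, where $c(u-qv_3)-W\mu=cv_4$.

A post with first index $x'<x$ has the same lateness as in $S_{x',0}$. This is at most $G(x-1)+cq+2U\le Gx-2U$, so such posts do not affect the maximum. Writing $\sigma_x=a^1_x(v_1)+a^2_x(v_2)+a^3_x(eq+v_3)$, we obtain
$$\Lambda(S_{x,i})=Gx-a^1_x(v_1)-a^2_x(v_2)+\big(c(v_4-i)+\sigma_x+a^4_x(i)\big)^+\ge G-2U\ge2q^4 .$$

Since $c>4U$, the expression in parentheses is positive for $i<v_4$ and negative for $i>v_4$. Now sum over $i$ and $x$. The terms with $i=v_4$ give $Z$, and those with $i<v_4$ give $\chi(v_4)+v_4\sum_x\sigma_x$. Because the instance is balanced, the sums over $x$ of $\sigma_x$, $a_x^1(v_1)$ and $a_x^2(v_2)$ vanish. □

It remains to cancel the term $\chi(v_4)$ and to force the parameter to be an integer. One further set of jobs, the *clock*, does both. We postpone the proof of the next lemma to the Appendix.

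**Lemma 9.** *Let $\psi:\mathbb Z\to[-\frac1{16},\frac1{16}]$ have period $q^2$, with $\psi(0)=0$. There is a set $S_0$ of $2q^2+1$ jobs of total length at least $3q^4$, with the following properties. Their due dates are linear in $u$ with slopes $\pm\frac12$, and lie in $[0,3q^4]$ for $-\frac12\le u\le q^4-\frac12$. For every integer $0\le u_0<q^4$ and every $u$ with $|u-u_0|\le\frac12$,*
$$\Lambda(S_0)\ge\tfrac32q^4+\psi(u_0)+\tfrac14|u-u_0|,$$
*with equality at $u=u_0$.*

### 4.3. The Scheduling Instance

Put $Y=Eq^4-1$. For $0\le e<E$ and $eq^4-\frac12\le y\le(e+1)q^4-\frac12$, define
$$u(y)=\begin{cases}y-eq^4,& e\text{ even},\\ (e+1)q^4-1-y,& e\text{ odd}.\end{cases}$$
This function is continuous. Through $e$ and the digits of $u(y)$, the integers $y\in[0,Y]$ correspond one-to-one to the choices in Problem $VS$. Let $Z(y)$ be the value of the corresponding choice.

The instance has the following jobs, with auxiliary due dates $\tau_j(y)$ for $y\ge0$.

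- Job $0$ has length $HY$, where $H$ is specified below, and $\tau_0(y)=0$.
- The jobs of $S_0$ have the due dates of Lemma 9 at $u=u(y)$.
- At an integer $y\in[0,Y]$, the jobs of Section 4.2 have their due dates for $e=\lfloor y/q^4\rfloor$ and $u=u(y)$, increased by $\overline p(S_0)$. Between consecutive integers we interpolate linearly.

The last piece of each $\tau_j$ is continued to infinity. Each $\tau_j$ is continuous with at most $2E$ pieces, and is linear if $E=1$. Let $\theta$ be the largest absolute value of a slope; it does not depend on $\psi$ or $H$. Put
$$M=\big\lceil\max\{4Dq\theta,\ 16\max_v|\chi(v)|\}\big\rceil,\qquad\psi(u)=-\chi(u\bmod q)/M .$$

For a set $S$ not containing job $0$, let $\lambda(S,y)$ be the value of $\Lambda(\{0\}\cup S)-HY$ for the due dates $\tau_j(y)$. Define
$$\Phi(y)=M\lambda(S_0,y)+\sum_{x,i}\lambda(S_0\cup S_{x,i},y),\qquad \Phi_0=\tfrac32Mq^4+\tfrac12qGD(D+1).$$

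At an integer $y\in[0,Y]$, job $0$ is due first, then the clock, and then the other jobs. The shift by $\overline p(S_0)$ compensates for the length of the clock, and $0\le\Lambda(S_0)\le2q^4$. Hence $\lambda(S_0,y)=\frac32q^4+\psi(u(y))$, and $\lambda(S_0\cup S_{x,i},y)$ is the value $\Lambda(S_{x,i})$ of Lemma 8. The terms involving $\chi$ cancel, which gives
$$\Phi(y)=\Phi_0+Z(y)\qquad\text{for integers }0\le y\le Y.\tag{3}$$

Now let $0\le y\le Y+\frac12$, and let $y_0$ be a nearest integer in $[0,Y]$. In passing from $y_0$ to $y$, the first term of $\Phi$ grows by at least $\frac14M|y-y_0|$, by Lemma 9. Each of the other $Dq$ terms falls by at most $\theta|y-y_0|$, by (2). Therefore
$$\Phi(y)\ge\Phi(y_0).\tag{4}$$

We can now define the costs. Put $H=\lceil\theta+2\Phi_0+8UD\rceil$ and $d_j(y)=Hy+\tau_j(y)$. These functions are strictly increasing, and $d_j(0)\ge0$. Let $f_j(t)=0$ for $t\le d_j(0)$, and let $f_j$ be the inverse of $d_j$ for larger $t$. Then $F\ge0$ always, and $F\le y$ holds exactly when $C_j\le d_j(y)$ for all $j$.

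Give weight $M$ to the set $\{0\}\cup S_0$ and weight $1$ to each set $\{0\}\cup S_0\cup S_{x,i}$. Put $M'=M+Dq$. Let $\alpha_j$ be the total weight of the sets that contain $j$, divided by $HM'$. By Lemma 1,
$$K^*(y)=\frac1{HM'}\Big[M\big(H(Y-y)+\lambda(S_0,y)\big)^++\sum_{x,i}\big(H(Y-y)+\lambda(S_0\cup S_{x,i},y)\big)^+\Big].$$
Thus $y+K^*(y)\ge Y+\Phi(y)/(HM')$. Equality holds at the integers of $[0,Y]$, where all the values $\lambda$ are non-negative.

At those integers the objective is at most $Y+\frac12$, since $Z\le4UD$. So no $y>Y+\frac12$ is optimal. Together with (3) and (4), this yields
$$\min(F+K)=Y+\frac{\Phi_0+\min Z}{HM'}.\tag{5}$$

The instance has $n=4Dq+3q^2+2$ jobs and can be written down in $O(En)$ time. Its data are ratios of integers bounded by a polynomial in $q$, $D$, $E$ and $U$. Each $f_j$ has at most $2E+1$ pieces, and those of the clock have at least $E$.

If $E=1$, then $f_j(t)=w_j(t-d_j(0))^+$, where $1/w_j$ is $H$ plus the slope of $\tau_j$. The only slopes are $0$, $\pm\frac12$, $-c$, $-\Gamma/q^2$ and $\Gamma R$. Combining (5) with Lemma 7, we obtain the following statement.

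**Theorem 2.** *Fix $k\ge5$. Deciding whether a graph with $q$ vertices has a $k$-clique reduces, in $O(q^{k-3})$ time, to one instance of problem $1|p_j=\overline p_j-h_j|F+K$ with $n=\Theta(q^2)$, $L=\Theta(q^{k-3})$, all $\underline p_j=0$, and rational data of $O(\log q)$ bits. For $k=5$, the function $F$ is a maximum weighted tardiness with at most six distinct weights.*

These instances satisfy $n^{3/2}L=\Theta(q^k)$, so any polynomial saving on them carries over to clique detection.

**Corollary 1.** *Assume the combinatorial $k$-clique conjecture, and let $\varepsilon>0$.*

*(a) No combinatorial algorithm minimizes the maximum weighted tardiness plus the total compression cost in $O(n^{5/2-\varepsilon})$ time, even with at most six distinct weights.*

*(b) For each fixed integer $k\ge5$, no combinatorial algorithm solves problem $1|p_j=\overline p_j-h_j|F+K$ in $O\big((n^{3/2}L)^{1-\varepsilon}\big)$ time on instances with $L=\Theta(n^{(k-3)/2})$.*

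## 5. Conclusion

The sum of the maximum cost and the total compression cost can be minimized in $O(n^{3/2}L\log^4n)$ time, without constructing the efficiency frontier. Under the combinatorial $k$-clique conjecture, this is optimal for combinatorial algorithms up to subpolynomial factors. Under the same assumption, the sum is harder for such algorithms than either constrained problem: for maximum weighted tardiness its exponent is $5/2$, while the constrained problems take at most quadratic time [15].

Two questions remain. We do not know whether algebraic methods can lower the exponent $5/2$. We also do not know how many distinct tardiness weights are needed for hardness. With one weight the objective (1) is convex, while six suffice for Theorem 2.

## Appendix A: Proof of Lemma 9

Put $Q=q^2$ and $s_v=\frac12+\psi(v+1)-\psi(v)\in[\frac38,\frac58]$. Note that $\sum_{w<v}s_w=v/2+\psi(v)$. The set $S_0$ consists of the following jobs, with provisional due dates:

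- an *anchor* of length $3Q^2$, due at $-\frac38$;
- *marks* $v=0,\dots,Q-1$, of length $s_v$, due at $v+s_v$;
- *hands* $t=0,\dots,Q-1$, of length $Q/2$, due at $u-tQ$.

The actual due dates are the provisional ones plus $2Q^2-u/2$. They have slopes $\pm\frac12$ and lie in $[0,3Q^2]$ over the stated range of $u$. Let $\Lambda'(u)$ be the maximum lateness for the provisional due dates, so that $\Lambda(S_0)=\Lambda'(u)-2Q^2+u/2$.

Write $u_0=tQ+v$ with $0\le t,v<Q$, and put
$$\gamma=3Q^2+(Q-t)Q/2,\qquad z=\gamma-v/2+\psi(v)=\tfrac72Q^2-u_0/2+\psi(u_0).$$
Observe that $z\ge\gamma-Q/2+\frac7{16}>3Q^2$. At $u=u_0$, the jobs appear in the following EDD order.

| Jobs | Lateness |
|---|---|
| hands $Q-1,\dots,t+1$ | at most $\frac32Q^2$ |
| anchor | $\gamma-Q/2+\frac38$ |
| marks $w<v$ | $\gamma-Q/2-w/2+\psi(w)$ |
| hand $t$ | $z$ |
| marks $w\ge v$ | $\gamma-w/2+\psi(w)$ |
| hands $t-1,\dots,0$ | at most $\gamma-v$ |

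Since $|\psi|\le\frac1{16}$ and $\psi(0)=0$, none of these values exceeds $z$. Hence $\Lambda'(u_0)=z$, which is the required equality.

Now let $u=u_0+\varepsilon$ with $|\varepsilon|\le\frac12$. Let $S'$ consist of the anchor, the marks $w<v$ and the hands $t,\dots,Q-1$. Its total length is $z+v$, and its largest provisional due date is at most $v+\max\{\varepsilon,-\frac38\}$. For $\varepsilon\le0$, formula (2) gives
$$\Lambda'(u)\ge z+\min\{|\varepsilon|,\tfrac38\}\ge z+\tfrac34|\varepsilon| .$$
For $\varepsilon\ge0$, add mark $v$ to $S'$. Then (2) gives
$$\Lambda'(u)\ge z-(\varepsilon-s_v)^+\ge z-\tfrac14\varepsilon .$$
In both cases $\Lambda'(u)+\varepsilon/2\ge z+|\varepsilon|/4$, which is the required inequality. □
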